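# Lower Bounds for Fast Proximal Gradient Methods with Adaptive Over-Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fast Proximal Gradient Method (FPGM) of Helou, Zibetti and Herman over-relaxes FISTA by a factor computed at run time. The factor is capped by $\bar\eta$, and a safeguard forbids it to increase after iteration $K$. We study how far the safeguard can be weakened, for convex problems and a constant admissible step size. For every finite cap $\bar\eta>1$, the worst-case error of the $N$-th iterate is $e^{\Theta(\min\{K,N\})}/N^2$ once $K$ and $N$ are large. Without a cap, it is infinite for $K\ge2$ and $N\ge3$. With neither cap nor safeguard, the method diverges on a scalar least squares problem. Finally, let the factor grow by at most $\rho_k=1+a_k/k$ at iteration $k$, with $a_k\ge0$ nonincreasing. For every cap above one, the worst-case error is then of exact order $(\rho_1\cdots\rho_N)^{2/3}/N^2$. Worst cases are taken over all dimensions, and all the examples are smooth and unconstrained.

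**Mathematics Subject Classification** 65K05, 90C25, 90C60

## 1 Introduction

This paper concerns the limits of adaptive over-relaxation for the problem

$$\min\ \Psi(x):=f(x)+\phi(x).\tag{1}$$

Throughout, $f$ is convex with a 1-Lipschitz gradient, $\phi$ is proper, closed and convex, and $\Psi$ has a minimizer $x^*$. The step size is 1.

At iteration $k$, FPGM [8] measures the slack in the inequalities behind the analysis of FISTA and converts it into an over-relaxation factor $\eta_k\in[1,\bar\eta]$. The convergence proof requires $\eta_k$ to be nonincreasing, so one unfavorable iteration limits all later ones. For this reason the variant FPGM$_{(K,\bar\eta)}$ suspends the safeguard for $K$ iterations. The tomographic reconstructions in [8] mostly use FPGM$_{(10,\infty)}$. That paper also reports a run in which FPGM$_{(\infty,\infty)}$ seems not to converge, but gives no counterexample.

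One might hope that a small cap could replace the safeguard, or that slow increases of $\eta_k$ would be harmless. Let $W_N$ be the supremum of $\Psi(x_N)-\Psi(x^*)$ over all finite-dimensional problems (1) with $\|x_0-x^*\|\le1$. We prove the following.

1. **No cap above one can replace the safeguard.** If $1<\bar\eta<\infty$, then $N^2W_N$ grows exponentially in $\min\{K,N\}$. For $K=\infty$ the method diverges on a fixed smooth convex function on $\ell^2$ (Theorems 1 and 3).
2. **The uncapped variants have no uniform bound.** If $\bar\eta=\infty$ and $K\ge2$, then $W_N=\infty$ for all $N\ge3$. Moreover, FPGM$_{(\infty,\infty)}$ diverges on a quadratic in one variable (Theorem 2).
3. **Slow increases have an exact price.** Let $\bar\eta>1$ and replace the safeguard by $\eta_k\le\rho_k\eta_{k-1}$, where $\rho_k=1+a_k/k$ and $a_k\ge0$ is nonincreasing. Then $W_N=\Theta\big((\rho_1\cdots\rho_N)^{2/3}/N^2\big)$. For constant $a_k=a$, this is $\Theta(N^{2a/3-2})$ (Theorems 1 and 4).

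Section 2 reviews related work and Section 3 specifies the algorithms. Upper bounds are proved in Section 4 and lower bounds in Section 5. Section 6 lists what remains open.

### 1.1 Moreau Envelopes

Let $h$ be a proper closed convex function on a Hilbert space. Its Moreau envelope is $f(y)=\min_x\{h(x)+\frac12\|x-y\|^2\}$. The envelope is convex, has a 1-Lipschitz gradient and satisfies $f\le h$. It has the same minimizers and minimum value as $h$. The optimality condition for the inner minimum gives

$$g\in\partial h(x)\ \Longrightarrow\ \nabla f(x+g)=g,\qquad f(x+g)=h(x)+\tfrac12\|g\|^2.\tag{2}$$

## 2 Literature Review

The choice $\eta_k\equiv1$ gives FISTA [3], the composite version of Nesterov's method [11]. The choice $\eta_k\equiv2$ gives the proximal version of the optimized gradient method tested by Kim and Fessler [9]. Its failure in the worst case is noted in [8], with reference to [13]. Variable factors appear in the monotone methods of [14, 15]. For FPGM with $K=0$, the bound of [8] is

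$$\Psi(x_N)-\Psi(x^*)\le\frac{2\|x_0-x^*\|^2}{\eta_N(N+1)^2}.$$

For finite $K$, that paper obtains $O(1/N^2)$ with a constant depending on the state at iteration $K$. Our results are consistent with this and show how large the constant can be.

A similar monotonicity requirement applies to the step size of FISTA. It can be removed by modifying the momentum sequence [12, 4], and summable increases are used in [10]. These are sufficient conditions for acceleration. We keep the momentum sequence of FPGM and obtain matching upper and lower bounds, including for nonsummable increases.

The exponent $2/3$ also occurs in the rate $O(k^{-2\alpha/3})$ for inertial methods with subcritical damping $\alpha/k$, due to Attouch, Chbani and Riahi [2] and to Apidopoulos, Aujol and Dossal [1]. Our upper bound borrows their idea of tuning a position–velocity cross term in the energy. Smoothed maxima of affine functions are a standard source of lower bounds [7, 5], and counterexamples with prescribed trajectories are built in [6] for stationary methods. The additional difficulty here is that the coefficients cannot be chosen freely: the function must make the algorithm select the harmful factors itself.

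## 3 The Methods

Let $t_0=0$ and $t_k=\big(1+\sqrt{1+4t_{k-1}^2}\big)/2$. Then $t_1=1$ and

$$t_k(t_k-1)=t_{k-1}^2,\qquad \tfrac{k+1}2\le t_k\le k,\qquad t_k=\tfrac k2+O(\log(k+1)).$$

Given $y_k$ and its proximal gradient step $x_k$, put $G_k=y_k-x_k$ and

$$\begin{aligned}
\Delta^a_k&=f(y_k)-\langle\nabla f(y_k),G_k\rangle+\tfrac12\|G_k\|^2-f(x_k),\\
\Delta^b_k(x)&=f(x)-f(y_k)-\langle\nabla f(y_k),x-y_k\rangle,\\
\Delta^c_k(x)&=\phi(x)-\phi(x_k)-\langle G_k-\nabla f(y_k),x-x_k\rangle.
\end{aligned}$$

All three quantities are nonnegative.

> **Algorithm 1.** Input: $x_0$, a cap $\bar\eta\in[1,\infty]$ and growth limits $\rho_k\in[1,\infty]$. Set $y_1=x_0$ and $\eta_0=\bar\eta$. For $k=1,2,\dots$:
>
> 1. $x_k=\operatorname{prox}_\phi(y_k-\nabla f(y_k))$
> 2. $\gamma_k=1+2\big[\Delta^a_k+(1-1/t_k)\big(\Delta^b_k(x_{k-1})+\Delta^c_k(x_{k-1})\big)\big]/\|G_k\|^2$
> 3. $\eta_k=\min\{\gamma_k,\ \rho_k\eta_{k-1},\ \bar\eta\}$
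> 4. $y_{k+1}=x_k+\frac{t_k-1}{t_{k+1}}(x_k-x_{k-1})-\frac{t_k}{t_{k+1}}(\eta_k-1)G_k$

The term multiplied by $1-1/t_1=0$ is omitted. If $G_k=0$, the algorithm stops at a minimizer. This does not happen in our examples.

Taking $\rho_k=\infty$ for $k\le K$ and $\rho_k=1$ afterwards gives FPGM$_{(K,\bar\eta)}$ of [8] with $t_1=L_0=1$. Its backtracking loop is never entered under our assumptions. By the *relaxed safeguard* we mean

$$\rho_k=1+\frac{a_k}k,\qquad \infty>a_1\ge a_2\ge\dots\ge0,\qquad \Pi_N:=\prod_{k=1}^N\rho_k.\tag{3}$$

Replacing $f(x)$ and $\phi(x)$ by $R^{-2}f(Rx)$ and $R^{-2}\phi(Rx)$ rescales the iterates and preserves every $\gamma_k$. Hence $W_N$ is also the supremum of $(\Psi(x_N)-\Psi(x^*))/\|x_0-x^*\|^2$.

## 4 Convergence Analysis

In this section we translate so that $x^*=0$. Write

$$d_k=\Psi(x_k)-\Psi(0),\quad E_k=t_k^2d_k,\quad u_k=t_{k+1}y_{k+1}-(t_{k+1}-1)x_k,\quad U_k=\tfrac12\|u_k\|^2,$$

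with $E_0=0$. Then $u_0=x_0$ and $u_k=u_{k-1}-\eta_kt_kG_k$. The first inequality below is the basic estimate of [8].

**Lemma 1.** *For $k\ge1$,*

$$\eta_k(E_k-E_{k-1})+U_k-U_{k-1}\le0,\tag{4}$$

$$\langle G_k,x_k\rangle\ge d_k-\tfrac12\|G_k\|^2,\qquad \|x_k\|\le\|y_k\|\le\max_{j<k}\|u_j\|.\tag{5}$$

*Proof.* Adding the definitions gives

$$\Psi(x)-\Psi(x_k)=\tfrac12\|G_k\|^2+\langle G_k,x-y_k\rangle+\Delta^a_k+\Delta^b_k(x)+\Delta^c_k(x).$$

Take $x=x_{k-1}$ with weight $t_k(t_k-1)$ and $x=0$ with weight $t_k$. Since $\eta_k\le\gamma_k$,

$$E_{k-1}-E_k\ge\tfrac12\eta_kt_k^2\|G_k\|^2-t_k\langle G_k,u_{k-1}\rangle=(U_k-U_{k-1})/\eta_k.$$

Taking only $x=0$ gives the first inequality in (5), which implies $\|x_k\|\le\|x_k+G_k\|$. The last inequality follows by induction from $y_k=(1-1/t_k)x_{k-1}+u_{k-1}/t_k$. ∎

Under (3), inequality (4) alone yields $W_N=O(\Pi_N/N^2)$. That estimate charges each increase of $\eta_k$ to the whole energy $\eta_kE_k+U_k$. The next proof exploits the fact that, on average, at most two thirds of the energy lie in the first term.

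**Theorem 1.**

*(i) For FPGM$_{(K,\bar\eta)}$ with $\bar\eta<\infty$, we have $W_N\le2\bar\eta^{\min\{K,N\}}/(N+1)^2$.*

*(ii) Under (3), for any cap, $W_N\le C\,\Pi_N^{2/3}/N^2$, where $C$ depends only on $a_1$.*

*Proof.* Let $F_k=\eta_kE_k$. By (4), $F_1+U_1\le U_0$ and

$$F_k+U_k\le(\eta_k/\eta_{k-1})F_{k-1}+U_{k-1}\qquad(k\ge2).\tag{6}$$

Since $1\le\eta_k\le\bar\eta$, part (i) follows.

For (ii), put $X_k=\langle u_k,x_k\rangle+t_kd_k$ and $Z_k=\frac12\|x_k\|^2$. Fix $k\ge2$ and abbreviate $u=u_{k-1}$, $x=x_{k-1}$, $t=t_k$. Since $x_k-x=(u-x)/t-G_k$, inequality (5) gives

$$\langle u_k,x_k\rangle-\langle u,x\rangle\le\frac{\langle u,u-x\rangle-F_k}t+\Big(\tfrac12\eta_kt\|G_k\|^2-\langle u,G_k\rangle\Big).$$

The last bracket equals $(U_k-U_{k-1})/(\eta_kt)$. By (4), it is at most $t_{k-1}d_{k-1}-t_kd_k$. Thus

$$X_k\le X_{k-1}+\frac{2U_{k-1}-\langle u,x\rangle-F_k}t.\tag{7}$$

From $\|x_k\|\le\|y_k\|$ we also get

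$$Z_k\le Z_{k-1}+\frac{\langle u,x\rangle}t+\frac{\|u-x\|^2}{2t^2}.\tag{8}$$

For $b\ge0$ define

$$V_k(b)=(1+b/t_k)F_k+U_k+bX_k+(b+2b^2)Z_k.$$

Completing a square shows $V_k(b)\ge F_k+\frac14\|u_k\|^2$. Let $b_k=a_k/6$ and

$$\bar V_k=\max\{\|x_0\|^2,V_1(b_1),\dots,V_k(b_k)\}.$$

By (5), both $\|u\|^2$ and $\|x\|^2$ are at most $4\bar V_{k-1}$.

Take $b=b_k$ and add (6), (7) and (8) with weights $1$, $b$ and $b+2b^2$. Use $\langle u,x\rangle\le X_{k-1}$ and

$$\rho_k=1+3b/t_k+O(k^{-3/2})\le(1+2b/t_k)(1+b/t_{k-1})+O(k^{-3/2}).$$

The result is

$$V_k(b_k)\le(1+2b_k/t_k)V_{k-1}(b_k)+O(k^{-3/2})\bar V_{k-1}.$$

Every term of $V_{k-1}(b)$ other than $b\langle u,x\rangle$ is nondecreasing in $b$. Hence $V_{k-1}(b_k)\le(1+4(b_{k-1}-b_k))\bar V_{k-1}$, and

$$\bar V_k\le\Big(1+\frac{2a_k}{3k}+O\big(k^{-3/2}+a_{k-1}-a_k\big)\Big)\bar V_{k-1}.$$

The error terms are summable and $\bar V_1=O(\|x_0\|^2)$. Therefore $t_N^2d_N\le\bar V_N=O(\Pi_N^{2/3}\|x_0\|^2)$. ∎

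## 5 Lower Bounds

All examples have $\phi=0$, so $G_k=\nabla f(y_k)$ and $\Delta^c_k=0$. We first treat the uncapped method, for which one variable suffices. We then develop a construction that works for every cap.

### 5.1 Scalar Problems without a Cap

**Theorem 2.**

*(i) For FPGM$_{(K,\infty)}$ with $2\le K\le\infty$, we have $W_N=\infty$ for every $N\ge3$, already in dimension one.*

*(ii) For all but countably many $q$ in a neighborhood of $5/8$, FPGM$_{(\infty,\infty)}$ applied to $f(x)=\frac12(1-q)x^2$ from any $x_0\ne0$ satisfies $|x_{k+2}|\ge1.4\,|x_k|>0$ for all large even $k$.*

*Proof.* Put $\alpha_k=t_k/t_{k+1}=\sqrt{1-1/t_{k+1}}$ and $\beta_k=\alpha_k(1-1/t_k)$. Both increase to 1.

(i) Let $f(x)=x^2/2$ for $|x|\le1$ and $f(x)=|x|-1/2$ otherwise. Start at $x_0=1+\xi$ with $0<\xi<2-t_2$. Then

$$x_1=\xi,\qquad \eta_1=1+2\xi-\xi^2,\qquad y_2=\xi(\xi-2+t_2)/t_2.$$

As $\xi\uparrow2-t_2$, the point $y_2$ tends to 0 from below. We have $x_2=0$, $\Delta_2^a=0$ and $\Delta^b_2(x_1)=(\xi-y_2)^2/2$, so

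$$y_3=-\beta_2\big(\xi+(\xi-y_2)^2/y_2\big)\longrightarrow+\infty.$$

Whenever $y_k\ge2$ and $x_{k-1}\ge0$, we have $G_k=1$ and $\gamma_k\le3$. In that case $x_{k+1}-x_k\ge\beta_k(x_k-x_{k-1})-3$. By induction, $x_k-x_{k-1}\to+\infty$ for each fixed $k\ge3$. Thus $f(x_N)\to\infty$ while $|x_0|<2$.

(ii) Here $x_k=qy_k$, $2\Delta_k^a=qG_k^2$ and $2\Delta^b_k(x_{k-1})=(1-q)(y_k-x_{k-1})^2$. The ratios $r_k=y_{k+1}/y_k$ and $s_k=x_{k-1}/y_k$ therefore satisfy

$$r_k=A_k+\beta_k(s_k-s_k^2),\qquad s_{k+1}=q/r_k,\qquad s_1=1,$$

where $A_k=q-(1-q)(q\alpha_k+\beta_k)$. Each $r_k$ is a rational function of $q$ that equals 1 at $q=1$. After excluding countably many $q$, no $r_k$ vanishes.

At $q=5/8$ the sequence $A_k$ decreases to $1/64$, and the first values, rounded, are:

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\beta_k$ | 0 | 0.2818 | 0.4340 | 0.5311 | 0.5988 | 0.6489 |
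| $A_k$ | 0.4801 | 0.3465 | 0.2753 | 0.2302 | 0.1990 | 0.1759 |
| $r_k$ | 0.480 | 0.236 | −1.623 | −0.053 | | |

So for $q$ near $5/8$ we have $0.62<q<0.63$ and $|r_4|<0.18$. For all $k\ge4$ we also have $\beta_{k+1}>0.59$, $0<A_{k+1}<0.2$ and $0<A_{k+2}<0.18$.

Suppose that $k\ge4$ and $|r_k|<0.18$. Then $|s_{k+1}|>3.4$, so

$$r_{k+1}<0.2-0.59\cdot3.4\cdot2.4<-4.5.$$

Hence $-0.14<s_{k+2}<0$ and $-0.16<r_{k+2}<0.18$. The bound $|r_k|<0.18$ thus holds for all even $k\ge4$. For these $k$,

$$|r_kr_{k+1}|\ge\beta_{k+1}q(|s_{k+1}|-1)-0.036\ge1.488\,\beta_{k+1}-0.036.$$

The right side eventually exceeds $1.4$. ∎

### 5.2 Functions with a Prescribed Trajectory

Our trajectories bounce between soft walls, each of which is an affine piece of a convex function. A bounce amplifies the momentum if $\eta_k$ is smaller on the way in than on the way out. It ends exactly at the edge of its wall, and this makes $\gamma_k$ drop.

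For now, regard the numbers $\eta_k\ge1$ and the vectors $G_k$ as prescribed. Set

$$m_k=t_k^2t_{k+1}(y_{k+1}-x_k),\qquad c_k=t_k^2(\eta_kt_k-1),\qquad \tau_k=\frac1{t_{k-1}^2t_k}\quad(k\ge2).$$

Note that $c_k\ge1/\tau_k$. Step 4 and the relation $x_k=y_k-G_k$ become

$$x_k=x_{k-1}+\tau_km_{k-1}-G_k,\qquad m_k=m_{k-1}-c_kG_k,\tag{9}$$

with $m_0=0$ and $\tau_1m_0:=0$.

For a *block* $I$ of $n$ consecutive indices larger than 1, define

$$C_l=\frac1{\tau_l}+\sum_{i\in I,\,i<l}c_i,\qquad T=\sum_{l\in I}\tau_l,\qquad \bar C=\frac1T\sum_{l\in I}\tau_lC_l,\qquad \kappa=\frac1{\bar C}\sum_{l\in I}c_l-1.$$

Since $C_l\le\sum_Ic_i$, we have $\kappa\ge0$. Call $I$ *admissible* if $n\ge5$ and $\min_I\tau\ge\frac34\max_I\tau$.

**Lemma 2.** *Suppose a block is entered at position $P$ with momentum $v+z$, and $G_l=g:=v/\bar C$ throughout it. Then the final momentum is $z-\kappa v$, and*

$$x_l=P+\Big(\sum_{i\in I,\,i\le l}\tau_i\Big)z+\zeta_lg,$$

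*where $\zeta_l=0$ at the last step. At the $r$-th step of an admissible block, $\zeta_l\ge r(n-r)/4$. In particular, $\zeta_l\ge1$ at all its steps except the last.*

*Proof.* The final momentum follows from (9), which also gives $x_l-x_{l-1}=\tau_l(z+(\bar C-C_l)g)$. With all indices in $I$,

$$\zeta_l=\sum_{i\le l}\tau_i(\bar C-C_i)=\frac1T\sum_{i\le l<i'}\tau_i\tau_{i'}(C_{i'}-C_i).$$

Now $C_{i'}-C_i\ge(i'-i)/\max_I\tau$ and $T\le n\max_I\tau$. The differences $i'-i$ sum to $nr(n-r)/2$. Hence $\zeta_l\ge(3/4)^2r(n-r)/2$. ∎

**Chains.** Take orthonormal vectors $e_0,e_1,\dots$ and times $2\le k_1<k_2<\cdots$.

The *launch*, or block 0, consists of the steps $k\le k_1$. In it, $G_k=g_0$ is the negative multiple of $e_0$ that gives $m_{k_1}=e_0$. We choose $x_0$ so that $x_{k_1}=0$. By (9), $x_k=\zeta_kg_0$ with $\zeta_k\ge1$ for $0\le k<k_1$.

For $j\ge1$, block $j$ is $(k_j,k_{j+1}]$, with constants $T_j,\bar C_j,\kappa_j$. Write $P_j=x_{k_j}$, $w_j=m_{k_j}$ and $\mu_j=\|w_j\|$. Given a parameter $p_j\in[0,1]$, split $w_j$ into the orthogonal vectors

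$$v_j=(1-p_j)w_j+\sqrt{p_j(1-p_j)}\,\mu_je_j,\qquad z_j=w_j-v_j,$$

and apply Lemma 2 with $g_j=v_j/\bar C_j$. We require the block to be admissible unless $p_j=1$. In that case $g_j=0$, and we say that the chain *coasts*. We have $P_{j+1}=P_j+T_jz_j$ and

$$\|g_j\|^2=\frac{(1-p_j)\mu_j^2}{\bar C_j^2},\qquad \mu_{j+1}^2=\big(p_j+(1-p_j)\kappa_j^2\big)\mu_j^2.\tag{10}$$

Set $P_0=0$ and $\ell_j(x)=\langle g_j,x-P_j\rangle$. Let $f$ be the Moreau envelope of $h=\sup\{0,\ell_0,\ell_1,\dots\}$.

**Lemma 3.** *Assume that, for all $i,j$,*

$$\ell_i(P_j)\le0,\qquad \langle g_i,g_j\rangle\le\|g_j\|^2.\tag{11}$$

*Then $\min f=f(P_j)=0$. For each step $k$ of block $j$:*

- *$\nabla f(y_k)=g_j$.*
- *If $k$ is the last step, then $\Delta_k^a=0$. Otherwise $2\Delta^a_k=\|g_j\|^2$ and $f(x_k)=(\zeta_k-\frac12)\|g_j\|^2$.*
- *If $k$ is the first step and $j\ge1$, then $2\Delta^b_k(x_{k-1})=\|g_j\|^2$. Otherwise $\Delta^b_k(x_{k-1})=0$.*

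*Proof.* The function $\ell_j$ vanishes on the segment $[P_j,P_{j+1}]$. By (11), $h=\ell_j$ on $S_j=[P_j,P_{j+1}]+\mathbb R_+g_j$. In particular, $h(P_j)=0=\min h$, and $g_j$ is a subgradient of $h$ throughout $S_j$.

By (2), $f=\ell_j-\frac12\|g_j\|^2$ and $\nabla f=g_j$ on $S_j+g_j$. This set contains every $y_k$ of the block, and every $x_k$ except possibly the last. For the launch it also contains $x_0$. The claims now follow from

$$\Delta^a_k=\ell_j(x_k)-f(x_k),\qquad \Delta^b_k(x)=f(x)-\ell_j(x)+\tfrac12\|g_j\|^2.\qquad∎$$

To check (11), put

$$\lambda_j=p_j-\kappa_j(1-p_j),\qquad \Lambda_{ij}=\prod_{i<l<j}\lambda_l.$$

The projections of $v_j$, $z_j$ and $w_{j+1}$ onto $\operatorname{span}(e_0,\dots,e_{j-1})$ are $(1-p_j)w_j$, $p_jw_j$ and $\lambda_jw_j$. Iterating these projections gives, for $1\le i<j$,

$$\langle g_i,g_j\rangle=-\frac{\kappa_i(1-p_i)(1-p_j)\mu_i^2}{\bar C_i\bar C_j}\Lambda_{ij},\tag{12}$$

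$$\ell_i(P_j)=-\frac{\kappa_i(1-p_i)\mu_i^2}{\bar C_i}\sum_{i<l<j}T_lp_l\Lambda_{il},\qquad \ell_j(P_i)=-\frac{1-p_j}{\bar C_j}\sum_{i\le l<j}T_lp_l\mu_l^2\Lambda_{lj}.\tag{13}$$

For the launch, $\langle g_0,v_j\rangle$ and $\langle g_0,z_j\rangle$ are nonpositive multiples of $\Lambda_{0j}$. So the conditions involving $g_0$ hold whenever all $\Lambda_{0j}\ge0$. In particular, **(11) holds if all $\lambda_j\ge0$**, and then $\langle g_i,g_j\rangle\le0$ for $i\ne j$.

### 5.3 Suspending the Safeguard

**Theorem 3.** *For each $\bar\eta\in(1,\infty)$ there are $c>0$, $Q>1$ and $M_0$ such that FPGM$_{(K,\bar\eta)}$ satisfies*

$$W_N\ge c\,Q^{\min\{K,N\}}/N^2\qquad\text{whenever }\min\{K,N\}\ge M_0.$$

*There is also a convex function $f$ on $\ell^2$, with a 1-Lipschitz gradient and a minimizer, and a starting point from which FPGM$_{(\infty,\bar\eta)}$ has $\limsup_kQ^{-k}(f(x_k)-\min f)>0$.*

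*Proof.* We use three chains in mutually orthogonal spaces, launched simultaneously, and let $f$ be the sum of their envelopes. Suppose each chain satisfies (11). Lemma 3 then gives

$$\gamma_k=2+(1-1/t_k)\,\mathrm{first}_k-\mathrm{last}_k.\tag{14}$$

Here $\mathrm{first}_k$ is the fraction of $\|G_k\|^2$ contributed by chains that start a block other than the launch at step $k$. Similarly, $\mathrm{last}_k$ is the fraction contributed by chains that end a block. During the launch $\gamma_k=2$, except that $\gamma_{k_1}=1$.

*The schedule.* Divide the subsequent steps into rounds of length $n$, a multiple of 12. In each round, a chain with the smallest momentum norm is the *worker*. It performs a single block of length $n$ with $p=3/4$.

Divide the first half of the round into groups of six steps. In each group, one of the other two chains performs a block of length five and then coasts for one step. The remaining chain performs a block of length six. We will choose their parameters so that each of these blocks has squared gradient norm $\omega$ times that of the worker. Both chains coast during the second half of the round.

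By (14), the values of $\gamma_k$ in a group are

$$2+\Big(1-\frac1{t_k}\Big)\frac{2\omega}{1+2\omega},\quad2,\quad2,\quad2,\quad2-\frac\omega{1+2\omega},\quad1+\frac1{1+\omega}.$$

In the second half they equal 2. The only exceptions are the first and last steps of the round, where they are $3-1/t_k$ and 1. These values are known before the chains are built, so we prescribe $\eta_k=\min\{\gamma_k,\bar\eta\}$.

Let $\eta_+=\min\{2,\bar\eta\}$. Let $\eta_-$ be the limit, as $k\to\infty$, of the mean of $\eta_k$ over a nonexceptional group. As $\omega\to\infty$,

$$6(\eta_--\eta_+)\to\min\{3,\bar\eta\}+\min\{\tfrac32,\bar\eta\}+1-3\eta_+.$$

This is at most $1-\bar\eta$ if $\bar\eta\le2$, and at most $-\frac12$ otherwise. Fix $\omega$ so that $\eta_-<\eta_+$.

*The worker gains momentum.* Consider a round that begins after step $k$. Let first $k\to\infty$ and then $n\to\infty$. For the worker's block,

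$$\frac{\sum c_l}{nt_k^3}\to\frac{\eta_-+\eta_+}2,\qquad \frac{\bar C}{nt_k^3}\to\frac{3\eta_-+\eta_+}8,\qquad \kappa\to\frac{\eta_-+3\eta_+}{3\eta_-+\eta_+}\in(1,3).$$

Take $n$ large, and then $k_1$ above a threshold $k^0$ depending on $n$. All blocks other than the launch and the coasts are then admissible, and the worker has $\lambda=(3-\kappa)/4>0$. By (10), its momentum norm is multiplied by at least some $\sigma>1$ that does not depend on $n$.

*The other chains lose little.* For large $k^0$, all $c_l$ and $1/\tau_l$ in a round lie within a factor 4 of each other. So a short block has $\kappa=O(1)$, and its $\bar C$ is $O(1/n)$ times the worker's.

Suppose its momentum norm is at least half of the worker's initial norm. By (10), the required gradient norm is then obtained with $1-p=O(n^{-2})$. This gives $\lambda>0$ and changes the momentum norm by a factor $1+O(n^{-2})$. Over a round the factor is at least $1-\delta$, where $\delta=O(1/n)$. For large $n$ the supposition therefore holds inductively.

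All $\lambda_j$ are nonnegative, so (11) holds. By Lemma 3 and induction on $k$, the unguarded algorithm generates the prescribed factors and trajectory.

*Growth.* In three consecutive rounds, either each chain works or some chain works twice. In the second case, that chain has the smallest norm when it is selected again, although it has already gained the factor $\sigma$. In both cases the smallest momentum norm grows by at least $\sigma(1-\delta)^2$ over the three rounds. This exceeds 1 for large $n$, which we now fix.

Thus all three momentum norms at the ends of rounds grow exponentially in $k$. At the first step of a round, Lemma 3 gives $f(x_k)\ge\frac12\|g\|^2$, where $g$ is the worker's gradient. Since $\bar C=O(k^3)$, continuing forever proves the assertion on $\ell^2$.

*A given horizon.* Put $M=\min\{K,N-1\}$. Choose $k_1\in[k^0,k^0+n)$ so that a round ends at step $M$, and stop the chains there. Then $\|x_0\|$ is bounded in terms of $\bar\eta$, and $\eta_M=1$. If there are steps $M<k<N$, then $M=K$ and the safeguard forces $\eta_k=1$ at each of them.

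Let a chain have position $P$ and momentum $w$ at step $M$. Append the affine piece $\langle g,x-P\rangle$, where $g=\tau_{M+1}w/(2N^2)$. This is a positive multiple of the gradient for $p=0$, so the signs in (12) and (13) persist.

With $G_k=g$ for $M<k\le N$, we have $\tau_lC_l\le l-M$. Hence $x_k=P+\zeta_kg$, where

$$\zeta_k\ge2N^2-\sum_{l=M+1}^k\tau_lC_l\ge N^2.$$

As in Lemma 3, this is the actual trajectory, and

$$f(x_N)\ge\tfrac12N^2\|g\|^2=\frac{\tau_{M+1}^2\|w\|^2}{8N^2}.$$

Since $\|w\|$ is exponentially large in $M$ and $\tau_{M+1}\ge(M+1)^{-3}$, the theorem follows. ∎

### 5.4 Relaxing the Safeguard

To match Theorem 1(ii), the bounces must be almost head-on, so $\lambda_j$ must be close to $-1$. The sums in (13) then alternate, and we control them by changing the parameters slowly.

**Theorem 4.** *Assume (3), $1<\bar\eta\le\infty$ and $0<\varepsilon\le\frac12$. There is $c>0$ with the following property. For every large $N$, some problem (1) with $\phi=0$, dimension $O(N^{1/3})$ and $\|x_0-x^*\|\le1$ satisfies*

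$$f(x_N)-f(x^*)\ge c\,\frac{\Pi_N^{2/3}}{N^2},\qquad \min_{k\le N}f(x_k)-f(x^*)\ge cN^{-\varepsilon}\min_{1\le k\le N}\frac{\Pi_k^{2/3}}{k^2}.$$

*Proof.* We use one chain, and number its blocks after the launch $J,J+1,\dots,j^*$. Here $J$ is a large constant, $N$ is large compared with $J$, and

$$j^*=\lfloor N^{1/3}-\tfrac12\rfloor,\qquad B=\frac N{(j^*+\frac12)^3}\in[1,2],\qquad k_j=\lceil Bj^3\rceil.$$

All these blocks are admissible, and $N$ lies in the middle third of the last one. Constants in $O(\cdot)$ below are independent of $J$ and $N$. Those in $\asymp$ and $\gtrsim$ may depend on $J$ but not on $N$.

Put $\theta=N^{-\varepsilon/3}$ and take any numbers $\xi_j\in[1,1+\theta^2]$, for $J\le j\le j^*+1$. Prescribe

$$\eta_k=\min\{2,\bar\eta\}\ \ (k<k_J),\qquad \eta_{k_j}=\xi_j,\qquad \eta_k=\rho_k\eta_{k-1}\ \ (k_j<k<k_{j+1}).$$

For $k\ge k_J$ these values are at most $(1+\theta^2)(1+O(1/J))<\min\{2,\bar\eta\}$. All estimates below are uniform in the $\xi_j$, which are chosen at the end.

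*Gain in one block.* Let $n_j=k_{j+1}-k_j$, so that $n_j/k_j=3/j+O(j^{-2})$. Put

$$\hat a_j=a_{k_j},\qquad o_j=j^{-2}+(\hat a_j-\hat a_{j+1})/j.$$

The $o_j$ are summable and are $O(1/j)$. With $t=t_{k_j}$, $s=i/n_j$ and $1\le i<n_j$,

$$\tau_{k_j+i}=t^{-3}\Big(1-\frac{9s}j+O(o_j)\Big),\qquad c_{k_j+i}=\xi_jt^3\Big(1+\frac{3(3+\hat a_j)s}j+O(o_j)\Big).$$

The last step of the block, and the terms $1/\tau_l$ in $C_l$, affect the following quantities by a relative amount $O(j^{-2})$. Summation gives

$$\sum c_l=\xi_jt^3n_j\Big(1+\frac{9+3\hat a_j}{2j}+O(o_j)\Big),\qquad \bar C_j=\frac{\xi_jt^3n_j}2\Big(1+\frac{3+2\hat a_j}{2j}+O(o_j)\Big).$$

Therefore

$$\kappa_j=1+\frac{6+\hat a_j}j+O(o_j).$$

Let $\delta_j=(J/j)^\varepsilon$ and choose $p_j$ so that $\lambda_j=-(1-\delta_j)$. Since $\delta_j^2\ge J/j$,

$$p_j=\frac{\kappa_j-1+\delta_j}{1+\kappa_j}=\frac{\delta_j}2\big(1+O(\delta_j/J)\big)\in(0,\tfrac23).$$

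By (10) and (3),

$$\frac{\mu_{j+1}}{\mu_j}=1+\frac{6+\hat a_j}j+O\Big(o_j+\frac{\delta_j}j\Big),\qquad \frac{\Pi_{k_{j+1}}}{\Pi_{k_j}}=1+\frac{3\hat a_j}j+O(o_j).$$

The errors are summable, so

$$\mu_j\asymp j^6\Pi_{k_j}^{1/3},\qquad \bar C_j\asymp j^{11},\qquad T_j\asymp j^{-7},\qquad \|g_j\|^2\asymp j^{-10}\Pi_{k_j}^{2/3}.\tag{15}$$

*Verification of (11).* For large $N$ we have $\theta^2\le\delta_{j^*}/J$. Hence each of $T_j$, $\bar C_j$, $\mu_j$ and $p_j$ changes by a factor $1+O(\delta_j/J)$ between neighboring indices.

Read the first sum in (13) upwards from $l=i+1$, and the second downwards from $l=j-1$. Each nonempty sum starts with a positive term and alternates in sign. The ratio of successive absolute values is

$$(1-\delta_l)\big(1+O(\delta_l/J)\big)\le1-\delta_l/2.\tag{16}$$

Both sums are therefore nonnegative.

By (12), $\langle g_i,g_{i+1}\rangle\le0$. For $j\ge i+2$, equations (10) and (12) give

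$$\frac{|\langle g_i,g_j\rangle|}{\min\{\|g_i\|^2,\|g_j\|^2\}}\le\kappa_i|\Lambda_{ij}|\max\Big\{\frac{\bar C_i}{\bar C_j},\frac{\mu_i^2\bar C_j}{\mu_j^2\bar C_i}\Big\}\le\prod_{i<l<j}(1-\delta_l)\big(1+O(\delta_l/J)\big)\le1.$$

The conditions involving the launch hold because $\lambda_J=0$. This proves (11), and we now fix $J$.

*Lowering the minimum.* The points $P_j$ minimize $h$, so we modify $h$ to obtain the bound on the best iterate. Let $x^*=(P_J+P_{J+2})/2$, and put $b_j=-\ell_j(x^*)$ for $j=0,J,\dots,j^*$.

Both $b_0=\frac12\|g_0\|T_Jp_J$ and $b_J$ are bounded below by positive constants. For $j>J$ we have $b_j\ge-\ell_j(P_J)/2$. By (16), the second sum in (13) is at least $\delta_j/2$ times its leading term. Thus (15) gives

$$b_j\gtrsim\delta_j^2j^{-6}\Pi_{k_j}^{2/3}\gtrsim\|g_j\|^2.\tag{17}$$

Let $b=\min_jb_j$, and redefine $f$ as the Moreau envelope of

$$\tilde h=\max\Big\{-\theta b,\ \max_j\ell_j,\ \max_j\frac{\theta b}{b_j}\ell_j\Big\}.$$

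Its minimum is $-\theta b$, attained at $x^*$. Also, $\|x_0-x^*\|$ is bounded independently of $N$.

Since $\ell_j\le\tilde h\le h$, we still have $\tilde h=\ell_j$ on $S_j$. So the values and gradients of $f$ on $S_j+g_j$ are those found in Lemma 3. In particular, $\gamma_k\ge2$ at every step that does not end a block.

At the endpoint $P$ of block $j$, including the launch, the affine minorant $(\theta b/b_j)\ell_j$ gives

$$-\tfrac12\theta^2(b/b_j)^2\|g_j\|^2\le f(P)\le0.\tag{18}$$

At that step $\Delta^b_k(x_{k-1})=0$, so $\gamma_k=1-2f(P)/\|g_j\|^2\in[1,1+\theta^2]$.

*Consistency with the algorithm.* The construction depends continuously on $\xi=(\xi_j)$. Hence

$$\xi\longmapsto\big(\min\{\gamma_{k_j},\ \rho_{k_j}\eta_{k_j-1}\}\big)_j$$

is a continuous map of the cube $[1,1+\theta^2]^{j^*-J+2}$ into itself. By Brouwer's theorem it has a fixed point. For that choice of $\xi$, every prescribed $\eta_k$ obeys Step 3. By induction, Algorithm 1 generates our trajectory.

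Lemma 2 gives $\zeta_N\gtrsim(j^*)^4$, so (15) yields

$$f(x_N)-f(x^*)\ge(\zeta_N-\tfrac12)\|g_{j^*}\|^2\gtrsim\Pi_N^{2/3}/N^2.$$

Iterates that do not end a block have $f(x_k)>0$. By (17) and (18), the others have $f(x_k)\ge-\theta b/2$ for large $N$. Every error is therefore at least $\theta b/2$. Since $\delta_j\ge\theta$ and $\theta^3=N^{-\varepsilon}$, inequality (17) gives the second bound. Rescaling to $\|x_0-x^*\|\le1$ completes the proof. ∎

Theorems 1 and 4 together give the exact order.

**Corollary 1.** *Under (3), with $1<\bar\eta\le\infty$, we have $W_N=\Theta(\Pi_N^{2/3}/N^2)$. In particular, $W_N=O(1/N^2)$ if and only if $\sum_ka_k/k<\infty$. For $a_k\equiv a$, we have $W_N=\Theta(N^{2a/3-2})$, which tends to zero if and only if $a<3$.*

## 6 Conclusions and Future Work

The test $\eta_k\le\gamma_k$ does not by itself make FPGM stable, however close the cap is to one. Suspending the safeguard for $K$ iterations costs a factor exponential in $K$ when the cap is finite. Without a cap, two such iterations already destroy every uniform bound. Within the family (3), the safeguard can be relaxed without losing the order $1/N^2$ exactly when the permitted relative increases are summable.

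Three questions remain open. For finite caps, our divergent example is infinite-dimensional, and we do not know whether every cap admits one in a fixed finite dimension. Theorem 3 concerns the last iterate only and does not identify the optimal base $Q$. Finally, our examples rely on increases of the objective, so they do not apply to the monotone method MFPGM of [8].
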